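# A Sharp Angle Threshold for Joint Chance Constraints at Small Risk Assuming Log-Concave Distributions on an Ellipsoid

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chance constraints in optimal power flow are often enforced one at a time, although reliability is judged by how often they all hold. We ask what joint reliability the individual constraints certify when the ambiguity set contains all log-concave distributions supported on an ellipsoid centered at their known mean. Suppose that each linear constraint has worst-case risk at most $\epsilon$, and that the normals, measured in the metric of the ellipsoid, are pairwise at angle at least $\kappa\sqrt\epsilon$. We prove that for $\kappa>16/3$ and $\epsilon\le\epsilon_0(\kappa)$ the joint risk is at most $2\epsilon$. The level $\epsilon_0(\kappa)$, which we do not compute, depends on neither the dimension nor the number of constraints. Both $16/3$ and $2$ are best possible. For $\epsilon\le1/200$ and a larger separation of the same order between nonparallel constraints, we also obtain an exact second-order cone description of the joint chance constraint. The proofs rest on a dimension-free Anderson-type inequality for log-concave distributions without symmetry.**

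***Index Terms*—Joint chance constraint, log-concave distribution, distributionally robust optimization, union bound, optimal power flow**

## I. Introduction

A power system is secure only when all of its limits are respected at once. Distributionally robust (DR) joint chance constraints express this requirement, but they are hard to reformulate. The usual remedy is the union bound, which divides the risk budget among the constraints, possibly in an optimized way [2]. Conditional value-at-risk approximations are available under moment information [3]. Exact reformulations are known for certain mean and dispersion sets [4] and for one two-sided constraint under moment information [5]; see [6] for a survey.

Li, Mathieu, and Jiang [1] introduced the ambiguity set of log-concave distributions with known mean and ellipsoidal support. They bounded an individual chance constraint between two second-order cone (SOC) constraints. Their case study enforces each limit separately and then measures how often all limits hold. For $m$ constraints of risk $\epsilon$, the union bound certifies only a joint risk of $m\epsilon$. Sharp scalar tail bounds for log-concave variables, such as [7], do not remove the factor $m$. Cap covering theorems [8], [9] do treat many half-spaces together, but their constants depend on the dimension.

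In this paper, we ask how different the constraints must be before their risks stop accumulating. The answer comes from a competition between two distributions. The uniform distribution on a diameter of the ellipsoid can violate two opposite constraints, with total probability $2\epsilon$. The uniform distribution on a planar disc can violate a ring of constraints spaced $\kappa\sqrt\epsilon$ apart, with total probability about $32\epsilon/(3\kappa)$. We show that, for $\kappa\ge9/2$ and $\epsilon\to0$, no other distribution in any dimension is asymptotically worse than both.

We make three contributions. 1) We identify $(16/3)\sqrt\epsilon$ as the sharp separation above which, for small $\epsilon$, individual risks $\epsilon$ imply joint risk at most $2\epsilon$. 2) We reformulate the joint constraint exactly when $\epsilon\le1/200$ and nonparallel constraints are separated by $C\sqrt\epsilon$, where $C$ is an absolute constant. 3) We prove a recentering property: under a log-concave density with bounded support, any ball has at most four times the probability of the ball with nine times its radius centered at the mean.

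For symmetric distributions, the last property follows from Anderson's inequality [10]. For infinitesimal balls, it follows from Fradelizi's inequality $\sup f\le e^nf(\mathbb EX)$ [11]. Our proof adapts a familiar proof of the latter, which averages tangent planes of $\log f$. It also uses the Gaussian observations behind Eldan's stochastic localization [12]. Related Gaussian tilts give small-ball estimates in [13], [14]. We have not found these three results in the literature.

Section II sets up the problem. Section III develops the recentering property and the resulting cap estimates, and Section IV proves the main theorems. Section V discusses examples, and Section VI concludes.

## II. Distributionally Robust Joint Chance Constraints

### A. Formulation

Let $\xi\in\mathbb R^n$ be random, and let $a_i(x)$ and $b_i(x)$ be affine in the decision $x$. The DR joint chance constraint is

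$$\inf_{\mathbb P\in\mathcal D}\ \mathbb P\left(a_i(x)^T\xi\le b_i(x),\ i=1,\dots,m\right)\ge1-\epsilon. \tag{1}$$

An individual constraint is (1) with a single row. The *risk* of a row, or of a system of rows, is its worst-case violation probability. We fix $x$ and omit the rows with $a_i(x)=0$, which are deterministic.

### B. Ambiguity Set

Write $|\cdot|$ for the Euclidean norm. As in [1], for $\Sigma\succ0$ and $r>0$ we take

$$\mathcal D=\{\mathbb P\text{ log-concave}:\ \mathbb E\xi=\mu,\ |\Sigma^{-1/2}(\xi-\mu)|\le r\text{ a.s.}\}.$$

Distributions on lower-dimensional sets are allowed. Put $X=\Sigma^{-1/2}(\xi-\mu)/r$ and

$$u_i=\frac{\Sigma^{1/2}a_i}{|\Sigma^{1/2}a_i|},\qquad \delta_i=1-\frac{b_i-a_i^T\mu}{r|\Sigma^{1/2}a_i|}.$$

Then $X$ ranges over the *admissible* vectors, meaning those that are log-concave, have mean zero, and lie in the unit ball. Row $i$ is violated on the cap $\{u_i^TX>1-\delta_i\}$ of depth $\delta_i$. We call the row *exposed* if $\delta_i>0$. Other rows are never violated. All angles refer to the normals $u_i$.

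A random vector is *regular* if it has a log-concave density $f$ for which $\{f>0\}$ is open and bounded. It suffices to prove upper bounds on risk for regular admissible vectors with $n\ge2$. To see this, embed $X$ in dimension at least two and replace it by $(1-\eta)X+\eta U$, where $U$ is independent and uniform on the ball. This vector is admissible and has a log-concave density [16], which we set to zero on the boundary of its support. Violation events are open, so upper bounds pass to the limit $\eta\to0$.

### C. Known Results

We use three published facts.

**(P1)** Marginals of log-concave functions are log-concave [15].

**(P2)** If $Y$ is log-concave and $0<\rho\le R$, then $\mathbb P(|Y|>R)\le\mathbb P(|Y|>\rho)^{(1+R/\rho)/2}$ [17]. Consequently,

$$\mathbb P(|Y|\le\rho)\le\frac{2\rho}{R}\log\frac1{\mathbb P(|Y|>R)}. \tag{2}$$

**(P3)** Let $X$ be bounded, and let $Z=X+G/\sqrt t$ with $G$ an independent standard Gaussian vector. Let $I(t)$ be the mutual information of $X$ and $Z$. Put $A=\operatorname{Cov}(X\mid Z)$ and $v(t)=\mathbb E\operatorname{tr}A$. Then $I'=v/2$ [18] and $v'=-\mathbb E\operatorname{tr}A^2$ [19]. If $X$ is log-concave, the eigenvalues of $A$ are at most $1/t$ [20].

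For log-concave $X$, it follows that $v$ is nonincreasing and that $d_X(t):=tv(t)$ is nondecreasing.

## III. Recentering Property and Cap Estimates

### A. Recentering Property

*Lemma 3.1:* If $X$ is regular, then for all $y\in\mathbb R^n$ and $t>0$,

$$\mathbb E\,e^{-18t|X-y|^2}\le e^{-d_X(t)/2}\ \mathbb E\,e^{-t|X-\mathbb EX|^2/2}. \tag{3}$$

*Proof:* Assume $\mathbb EX=0$, and set $\varphi(y,\omega)=\log\mathbb E\exp(-|X-y|^2/(2\omega))$ for $\omega>0$. Since $|z|^2/\omega$ is jointly convex, $\varphi$ is jointly concave by (P1). Also, $\varphi(y,\omega)+|y|^2/(2\omega)$ is convex in $y$, because it is a log-Laplace transform. Let $\hat X=\mathbb E[X\mid Z]$.

For a lower bound, apply the Gibbs inequality $\log\mathbb E_{\mathbb P}e^g\ge\mathbb E_{\mathbb Q}g-\mathrm{KL}(\mathbb Q\|\mathbb P)$, with $\mathbb Q$ the law of $X$ given $Z$. Averaging over $Z$ and using Jensen's inequality gives

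$$\varphi(0,1/t)\ge\mathbb E\varphi(\hat X,1/t)\ge-I(t)-d_X(t)/2. \tag{4}$$

For an upper bound, put $W=\omega t(Z-\hat X)$. The tangent plane of $\varphi$ at $(Z,1/t)$ gives

$$\begin{aligned}\varphi(y+W,\omega)\le{}&\varphi(Z,1/t)+t(\hat X-Z)^T(y+W-Z)\\&+\tfrac{t^2}{2}(\omega-1/t)\,\mathbb E\big[|X-Z|^2\mid Z\big].\end{aligned}$$

We have $\mathbb E\varphi(Z,1/t)=-I(t)-n/2$, $\mathbb EW=0$, and $\mathbb E(Z-\hat X)^TZ=n/t$. Moreover, $\Delta:=\mathbb E|Z-\hat X|^2=n/t-v(t)$. The right side therefore has expectation $-I(t)-\omega t^2\Delta+\omega tn/2$. By the convexity noted above, the left side has expectation at least $\varphi(y,\omega)-\omega t^2\Delta/2$. Hence

$$\varphi(y,\omega)\le-I(t)+\omega t^2v(t)/2\qquad(t,\omega>0).$$

Use this with $18t$ in place of $t$ and with $\omega=1/(36t)$. The monotonicity of $v$ and $d_X$ yields

$$\varphi\big(y,\tfrac1{36t}\big)\le-I(18t)+\tfrac{9t}2v(18t)\le-I(9t)\le-I(t)-\tfrac{\log9}2\,d_X(t).$$

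Since $\log9>2$, comparison with (4) proves (3). ■

Let $f$ be the density of $X$. For a subspace $F$, define

$$M(y,\rho)=\int_{z\in F^\perp,\,|z|\le\rho}f(y+z)\,dz\qquad(y\in F,\ \rho>0),$$

with $M(y,\rho)=f(y)$ if $F=\mathbb R^n$. By (P1), $M$ is jointly log-concave.

*Lemma 3.2:* Let $X$ be regular, $\dim F=j$, and $\bar y=\mathbb EX\in F$. Then

$$M(y,\rho)\le4\cdot6^j\,M(\bar y,9\rho)\qquad(y\in F). \tag{5}$$

Moreover, for every $y\in\mathbb R^n$,

$$\mathbb P(|X-y|\le\rho)\le4\,e^{-d_X(1/(41\rho^2))/2}\ \mathbb P(|X-\bar y|\le9\rho). \tag{6}$$

*Proof:* For (5), we may assume that $y$ lies in the projection of $\{f>0\}$ onto $F$, since otherwise $M(y,\rho)=0$. This projection is open and contains $\bar y$. Stretch the $F$-component of $X$ by a factor $\Lambda$ and apply (3) at $\Lambda y$, dropping the factor $e^{-d/2}$. Multiplying by $\Lambda^j$ and letting $\Lambda\to\infty$ gives

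$$\int_{F^\perp}f(y+z)e^{-18t|z|^2}dz\le6^j\int_{F^\perp}f(\bar y+z)e^{-t|z|^2/2}dz. \tag{7}$$

The limit is valid because both integrals are bounded log-concave functions of the base point, and so are continuous on that open projection.

Put $R=9\rho$, and let $\eta\ge0$ be a supergradient of $\log M(\bar y,\cdot)$ at $R$. Let $T\ge0$ be a random variable with $T^2/2$ standard exponential. The integral on the right of (7) equals

$$\mathbb EM(\bar y,T/\sqrt t)\le M(\bar y,R)\,e^{-\eta R}\,\mathbb Ee^{\eta T/\sqrt t}\le2M(\bar y,R)\,e^{-\eta R+\eta^2/t}.$$

Here we used $\eta T/\sqrt t\le\eta^2/t+T^2/4$ and $\mathbb Ee^{T^2/4}=2$. The left side of (7) is at least $e^{-18t\rho^2}M(y,\rho)$.

Choose $t=2(1+\eta R)/R^2$. Then $18t\rho^2\le(1+\eta R)/2$ and $\eta^2/t\le\eta R/2$. Since $2\sqrt e<4$, we obtain (5).

For (6), repeat this argument with (3) in place of (7). Keep the factor $e^{-d_X(t)/2}$ and note that $t\ge1/(41\rho^2)$. ■

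### B. A Single Cap

*Lemma 3.3:* Let $S$ have mean zero and a log-concave density on $[-1,1]$. Put $D(z)=z/2-\mathbb P(S>1-z)$. If $0\le\delta'\le\delta\le1/20$, then $D(\delta)\ge D(\delta')/2$. In particular, $D(\delta)\ge0$.

*Proof:* Let $g$ be the density of $1-S$ on $[0,2]$. We may assume that $g$ is not uniform, so $\{g>1/2\}$ is an interval with endpoints $z_0<z_2$. Since $D'=1/2-g$ and $D(0)=D(2)=0$, the function $D$ is nondecreasing on $[0,z_0]$ and has maximum $D_0=D(z_0)$.

The function $g-1/2$ integrates to zero against affine functions. Testing it against $z_2-z$ gives

$$0<\int_{z_0}^2|g-\tfrac12|\,|z-z_2|\,dz=\int_0^{z_0}(\tfrac12-g)(z_2-z)\,dz\le2D_0. \tag{8}$$

Suppose that $D(\delta)<D(\delta')/2$. Then $z_0<\delta$, $D_0\le\delta/2$, and $D(\delta)<D_0/2$. Hence some $z_1<\min\{\delta,z_2\}$ satisfies $2g(z_1)>1+D_0/\delta=:e^\eta$.

The concave function $\log(2g)$ is positive on $[z_1,z_2)$ and nonpositive beyond $z_2$. Thus $|\log(2g(z))|\ge\eta|z-z_2|/2$ on $[\delta,2]$. On this interval,

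$$|2g(z)-1|\ge1-e^{-\eta|z-z_2|/2}\ge\frac{|z-z_2|}2(1-e^{-\eta})\ge\frac{D_0|z-z_2|}{3\delta}.$$

Substitute this into (8) and use $\int_\delta^2(z-z_2)^2dz\ge(2-\delta)^3/12$. We get $(2-\delta)^3\le144\delta$, which is false for $\delta\le1/20$. ■

The uniform distribution on the diameter $[-u_i,u_i]$ attains this bound. For $\epsilon\le1/40$, row $i$ therefore has risk at most $\epsilon$ exactly when $\delta_i\le2\epsilon$, that is, when

$$a_i(x)^T\mu+(1-2\epsilon)\,r|\Sigma^{1/2}a_i(x)|\le b_i(x). \tag{9}$$

This is the relaxing approximation of [1, (20)].

### C. Caps and Cones

For the rest of Section III, $X$ is regular and admissible, $\delta\le1/100$, and $\theta=\sqrt{2\delta}$. For $s\in[1-\delta,1)$, we write $w=\sqrt{2(1-s)}$, so that $w\le\theta$.

Given a unit vector $u$, put $S=u^TX$, $Y=X-Su$, and $N(\rho)=\mathbb P(|Y|\le\rho)$. Let $h(s)=\int_{u^\perp}f(su+y)\,dy$ be the density of $S$. Only points with $|y|<w$ contribute to this integral. For $\beta\ge1.1\,\theta$, define the truncated cone

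$$V(\lambda)=\{S\ge(1-\lambda)(1-\delta),\ |Y|<\beta S\}.$$

Cones whose axes are at angle at least $2\beta$ are disjoint. We will bound each cap in terms of its own cone.

Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the eigenvalues of $\Gamma=\operatorname{Cov}X$. Their sum is at most one.

*Lemma 3.4:* Let $1\le k\le n$. Put $\tau_0=0$ if $k=1$, and $\tau_0=2\beta/\sigma_k^2$ otherwise. If $\tau_0<\lambda\le1/200$, then

$$h(s)\le\left[\frac{72^\lambda}{(1-\lambda)(1-\delta)}\right]^k\left(\frac w\beta\right)^{k-1}\frac{\mathbb P(V(\lambda))}{\lambda-\tau_0}. \tag{10}$$

*Proof:* Choose a $(k-1)$-dimensional subspace $E\subset u^\perp$ inside the span of the first $k$ eigenvectors of $\Gamma$. Take $F=E\oplus\mathbb Ru$.

If $y\in E$ and $|y|\le\sigma_k^2/2$, then $(1+z^T\Gamma^{-1}y)f(z)$ is a regular density with mean $y$. It lies between $f/2$ and $3f/2$. Applying (5) to it gives

$$M(p,\rho)\le12\cdot6^kM(y,9\rho)\le72^kM(y,9\rho)\qquad(p\in F).$$

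Let $q=\beta s/w\ge1.089$ and $\tau\in(\tau_0,\lambda]$. For $g\in E$ with $|g|<w$, take

$$\rho=\sqrt{w^2-|g|^2},\qquad y=(1-\tau)(q-1)g/\tau.$$

Then $y=0$ if $k=1$, and $|y|\le\beta/\tau\le\sigma_k^2/2$ otherwise. Log-concavity between $(su+g,\rho)$ and $(y,9\rho)$ gives

$$M\big((1-\tau)(su+qg),(1+8\tau)\rho\big)\ge72^{-k\tau}M(su+g,\rho).$$

Since $1+8\tau<(1-\tau)q$, every point counted on the left has $S=(1-\tau)s$ and $|Y|<(1-\tau)qw=\beta S$.

Now integrate over $g$, using $\int M(su+g,\rho)\,dg=h(s)$. The integral of $f$ over the section of $V(\lambda)$ at height $(1-\tau)s$ is therefore at least $((1-\tau)q)^{k-1}72^{-k\tau}h(s)$. Integrating over these heights, with element $s\,d\tau$, proves (10). ■

*Lemma 3.5:* Let $\lambda_0=10^{-4}$ and $c=\lambda_0/2$. For an absolute constant $C_1$,

$$h(s)\le25N(9w),\qquad h(s)\le C_1\left(\frac{N(9w)}{N(81\beta)}\right)^c\mathbb P(V(\lambda_0)). \tag{11}$$

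*Proof:* Take $F=\mathbb Ru$, so that $h(s)=M(su,w)$. By (5), $M(0,9w)\ge h(s)/24$. By log-concavity, $M(s'u,9w)\ge h(s)/24$ for all $s'\in[0,s]$. Integration over $s'$ gives the first bound.

Put $K=N(81\beta)/N(9w)\ge1$. By (5),

$$N(81\beta)=\int_{-1}^1M(s'u,81\beta)\,ds'\le48M(0,729\beta).$$

Hence $M(0,729\beta)\ge Kh(s)/1200$. For $\tau\in[\lambda_0/2,\lambda_0]$, log-concavity gives

$$M\big((1-\tau)su,\,w+729\tau\beta\big)\ge(K/1200)^\tau h(s)\ge1200^{-\lambda_0}K^ch(s).$$

The radius here is below $0.983\beta$, which is less than $\beta(1-\tau)s$. These sections thus lie in $V(\lambda_0)$, and integration over $\tau$ gives the second bound. ■

The next lemma deals with distributions close to a diameter. For them, the probability gained in other caps is offset by a loss in a cap at the end of that diameter. Subscripts on $h$, $Y$, $N$, and $V$ indicate the normal used.

*Lemma 3.6:* Let $u_1,\dots,u_m$ be pairwise at angle at least $\alpha$, where $9\theta/4\le\alpha\le\pi$. Put $H=\sum_jh_j$. For an absolute constant $C_2$, at least one of the following holds.

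- **(A)** $H(s)\le C_2(w/\alpha)^c$ for all $s\in[1-\delta,1)$.
- **(B)** There are an index $i$ and a number $\delta'\in[0,\delta/4]$ with two properties. First, for each sign,
$$\mathbb P(\pm u_i^TX>1-z)\le z/2-\delta'/8\qquad(\delta'\le z\le\delta).$$
Second, the probabilities $\mathbb P(u_j^TX>1-\delta)$ sum to at most $\delta'/8$ over the *far* indices $j$. These are the indices for which $u_j$ is at angle at least $\alpha/2$ from both $u_i$ and $-u_i$.

*Proof:* Take $\beta=22\alpha/45\ge1.1\,\theta$, so that the cones $V_j(\lambda_0)$ are disjoint. Put $\gamma_j=\mathbb P(|Y_j|>\beta/100)$ and $c_1=180000^{-2}$. Fix an absolute $\gamma\in(0,1/e]$ such that

$$C_1z\le\frac{c_1}{8\log^2(1/z)}\qquad(0<z\le\gamma).$$

First suppose that $\gamma_j>\gamma$ for all $j$. By (2) and the bound $\log(1/\gamma_j)\le(1-\gamma_j)/\gamma$,

$$N_j(9w)\le\frac{1800\,w}{\gamma\beta}\,N_j(81\beta).$$

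If $9w>\beta/100$, where (2) does not apply, this inequality is trivial. Summing the second bound in (11) over $j$ gives (A).

Now suppose that $\gamma_i\le\gamma$ for some $i$. A point of $V_j(\lambda_0)$ has norm at least $0.98$. If it also satisfies $|Y_i|\le\beta/100$, then it is within angle $\arcsin(\beta/98)\le\beta/90$ of $u_i$ or $-u_i$. In that case $u_j$ is within $91\beta/90<\alpha/2$ of the same vector. The far cones therefore lie in $\{|Y_i|>\beta/100\}$. By (11), the far caps have total probability at most $C_1\delta\gamma_i$.

If $\gamma_i=0$, take $\delta'=0$ and use Lemma 3.3. Otherwise put $L=\log(1/\gamma_i)\ge1$ and $\delta'=c_1\delta/L^2$. The choice of $\gamma$ gives $C_1\delta\gamma_i\le\delta'/8$.

By (2) and (11), the density of $\pm u_i^TX$ at any $s\in[1-\delta',1)$ is at most

$$45000\,Lw/\beta\le45000\,L\sqrt{\delta'/\delta}=1/4.$$

Thus $D(\delta')\ge\delta'/4$ for both signs, and Lemma 3.3 gives (B). ■

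## IV. Main Results

### A. The Sharp Angle Threshold

Define

$$J(\epsilon,\kappa)=\sup\ \mathbb P\left(\max_iu_i^TX>1-2\epsilon\right).$$

The supremum is over all $n$ and $m$, all admissible $X$ in $\mathbb R^n$, and all unit vectors $u_1,\dots,u_m$ that are pairwise at angle at least $\kappa\sqrt\epsilon$.

For $\epsilon\le1/40$, (9) shows that $J$ is the best joint risk bound implied by individual risks $\epsilon$ and this separation. Only distinct exposed normals need to be separated, since caps with the same normal are nested.

*Theorem 4.1:*

(a) For every $\kappa>16/3$, there is $\epsilon_0(\kappa)>0$ such that

$$J(\epsilon,\kappa)=2\epsilon\qquad\text{for }0<\epsilon\le\epsilon_0(\kappa).$$

(b) For $9/2\le\kappa\le16/3$,

$$\lim_{\epsilon\to0}\frac{J(\epsilon,\kappa)}\epsilon=\frac{32}{3\kappa}.$$

In particular, for every $\kappa<16/3$ we have $J(\epsilon,\kappa)>2\epsilon$ for all sufficiently small $\epsilon$.

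*Proof:* Fix $\kappa\ge9/2$. Put $\delta=2\epsilon$, $\theta=2\sqrt\epsilon$, $\alpha=\kappa\sqrt\epsilon$, and $\beta=\alpha/2$. Then $\theta/\beta=4/\kappa\le8/9$.

We begin with the lower bounds. Two opposite normals and the uniform distribution on their diameter give $J\ge2\epsilon$. Next, take $X$ uniform on the unit disc, with $\lfloor2\pi/\alpha\rfloor$ equally spaced normals. For small $\epsilon$ the caps are disjoint, and each has area $(2/3+o(1))\theta^3$. Their total probability is

$$(1+o(1))\frac{4\theta^3}{3\alpha}=(1+o(1))\frac{32\epsilon}{3\kappa}.$$

For the upper bounds, let

$$P=\sum_i\mathbb P(u_i^TX>1-\delta)=\int_{1-\delta}^1H(s)\,ds.$$

Consider any sequence of configurations with $X$ regular, $\epsilon\to0$, and $P>\delta$. Both $n$ and $m$ may vary along the sequence. We claim that

$$\limsup P/\delta\le16/(3\kappa). \tag{12}$$

For $\kappa>16/3$, the claim shows that no such sequence exists, which proves (a). For $\kappa\le16/3$, it gives the upper bound in (b).

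Pass to a subsequence along which $P/\delta$ tends to its upper limit. By a diagonal argument, we may also assume that $\sigma_j^2\to\ell_j$ for every $j$, where $\sigma_j=0$ for $j>n$. We may further assume that $\operatorname{tr}\Gamma\to\nu+\sum_j\ell_j$, where $\nu\ge0$ by Fatou's lemma. There are three scenarios.

**Scenario 1: $\nu>0$.** Fix $t>0$ and an integer $j\ge1$. Given a unit vector $u$, let $\Pi$ project onto the orthogonal complement of $u$ and the first $j$ eigenvectors of $\Gamma$. Then $\mathbb E|\Pi Y|^2\ge\sum_{l>j+1}\sigma_l^2$. The eigenvalues of $\operatorname{Cov}(\Pi Y)$ are at most $\sigma_{j+1}^2\le1/j$.

Apply (P3) to $Y$ in $u^\perp$, and put $\hat Y=\mathbb E[Y\mid Z]$. Let $p(z\mid y)$ and $p(z)$ be the conditional and marginal densities of $Z$, and let $Y'$ be an independent copy of $Y$. Bayes' formula and the Cauchy–Schwarz inequality, followed by Jensen's inequality for $1/p(z)$, give

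$$\mathbb E|\Pi\hat Y|^2\le\frac1j\,\mathbb E\!\int\frac{p(z\mid Y)^2}{p(z)}dz\le\frac1j\,\mathbb E\!\int\frac{p(z\mid Y)^2}{p(z\mid Y')}dz=\frac{\mathbb Ee^{t|Y-Y'|^2}}j\le\frac{e^{4t}}j.$$

Therefore

$$d_Y(t)/t\ge\mathbb E|\Pi Y|^2-\mathbb E|\Pi\hat Y|^2\ge\sum_{l>j+1}\sigma_l^2-e^{4t}/j.$$

Take the limit along the sequence and then let $j\to\infty$. This gives $\liminf\inf_ud_Y(t)\ge t\nu$ for every fixed $t$. Since $d_Y$ is nondecreasing, $d_Y(1/(41(9\theta)^2))\to\infty$ uniformly in $u$. By (6),

$$\frac{N(9w)}{N(81\beta)}\le\frac{N(9\theta)}{N(81\theta)}\to0$$

uniformly in $u$ and $s$. Summing (11) over the disjoint cones gives $\sup_sH(s)\to0$. This contradicts $P>\delta$.

**Scenario 2: every $\ell_j$ is positive.** Fix $k$ and take $\lambda=1/200$ in (10). Since $\tau_0\to0$, summing over the cones gives

$$\limsup\ \sup_sH(s)\le200\,(1.03)^k(8/9)^{k-1}.$$

For large $k$ the right side is below one, which again contradicts $P>\delta$.

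**Scenario 3: $\nu=0$, and exactly $k<\infty$ of the $\ell_j$ are positive.** If $k=0$, then $\mathbb E|X|^2\to0$, so the cones have vanishing total probability. Lemma 3.4 with $k=1$ then gives $\sup_sH(s)\to0$, a contradiction. Hence $k\ge1$.

Let $X'$ be the projection of $X$ onto the first $k$ eigenvectors, and let $g$ be its density. As $\mathbb EX'=0$, concavity gives $\mathbb E\log g(X')\le\log g(0)$. For $0<\rho<1$, log-concavity and Jensen's inequality yield

$$\mathbb P(|X'|\le\rho)=\rho^k\int_{|z|\le1}g(\rho z)\,dz\ge\rho^k\,\mathbb E\left(\frac{g(0)}{g(X')}\right)^{1-\rho}\ge\rho^k.$$

Since $\mathbb E|X-X'|^2\to0$, for each fixed $\lambda$ we get

$$\limsup\sum_i\mathbb P(V_i(\lambda))\le\limsup\mathbb P\big(|X|\ge(1-\lambda)(1-\delta)\big)\le k\lambda.$$

Sum (10) over $i$, take the upper limit, and then let $\lambda\to0$. Uniformly in $s$,

$$H(s)\le(k+o(1))\,(w/\beta)^{k-1}. \tag{13}$$

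Suppose that $k=1$. In alternative (B) of Lemma 3.6, at most one index other than $i$ fails to be far. That alternative would give

$$P\le(\delta/2-\delta'/8)+\delta/2+\delta'/8=\delta.$$

So (A) holds, and $H\le1/2$ on a fixed positive fraction of $[1-\delta,1)$. On the rest of the interval, $H\le1+o(1)$ by (13). Thus $P<\delta$ eventually, a contradiction.

We conclude that $k\ge2$. Integrating (13) gives

$$\limsup\frac P\delta\le\frac{2k}{k+1}\left(\frac4\kappa\right)^{k-1}.$$

Increasing $k$ by one multiplies the right side by $\frac{(k+1)^2}{k(k+2)}\cdot\frac4\kappa\le\frac98\cdot\frac89=1$. The maximum is thus at $k=2$, where it equals $16/(3\kappa)$. This proves (12).

The final assertion of the theorem follows from (b), because $J$ is nonincreasing in $\kappa$. ■

### B. Exact Reformulations

For limits that are symmetric about the mean, the factor two disappears.

*Corollary 4.1:* Let $\kappa>8\sqrt2/3$ and $\epsilon\le2\epsilon_0(\sqrt2\kappa)$. Consider the constraints $|a_i^T(\xi-\mu)|\le b_i$, and suppose that the lines $\mathbb Ru_i$ are pairwise at angle at least $\kappa\sqrt\epsilon$. Their joint risk is at most $\epsilon$ if and only if

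$$(1-\epsilon)\,r|\Sigma^{1/2}a_i|\le b_i\qquad(i=1,\dots,m).$$

The constant $8\sqrt2/3$ cannot be lowered.

*Proof:* Uniform distributions on diameters prove necessity. For sufficiency, apply Theorem 4.1(a) to the normals $\pm u_i$ at level $\epsilon/2$. The disc example with an even number of normals proves sharpness. ■

A larger separation allows arbitrary one-sided and two-sided limits.

*Theorem 4.2:* There is an absolute constant $C$ with the following property. Let $\epsilon\le1/200$. Suppose that, at the decision $x$, the lines $\mathbb Ru_i$ and $\mathbb Ru_j$ of any two exposed rows either coincide or are at angle at least $C\sqrt\epsilon$. Then (1) holds if and only if (9) holds for every $i$ and

$$\delta_i+\delta_j\le2\epsilon\qquad\text{whenever }u_j=-u_i. \tag{14}$$

For $a_j=-a_i$, condition (14) is the SOC constraint $2(1-\epsilon)r|\Sigma^{1/2}a_i(x)|\le b_i(x)+b_j(x)$.

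*Proof:* Uniform distributions on diameters again prove necessity.

For sufficiency, put $\delta=2\epsilon$. Discard the unexposed rows, and keep only the deepest cap for each normal. If the remaining normals lie on one line, Lemma 3.3 gives the result.

Otherwise, choose $C\ge9/2$ with $C_2(2/C)^c\le1/2$, and apply Lemma 3.6 with $\alpha=C\sqrt\epsilon\le\pi/2$. Under (A), we have $H\le1/2$, so the violation probability is at most $\delta/2=\epsilon$.

Under (B), the only normals that are not far are $\pm u_i$. Let their depths be $z_1\ge z_2\ge0$, counting an absent cap as having depth zero. By (9) and (14), $z_1+z_2\le\delta$. If $z_1\ge\delta'$, the violation probability is at most

$$(z_1/2-\delta'/8)+z_2/2+\delta'/8\le\epsilon.$$

If $z_1<\delta'$, it is at most $9\delta'/8<\epsilon$. ■

## V. Case Study

### A. DC Optimal Power Flow

We examine the model of [1] analytically. Reserves respond to the total forecast error, so all generator and reserve limits have normals on one line. Each transmission line contributes a pair of opposite normals. These normals depend on the decision only through the distribution vector. When that vector is fixed, the angles are fixed as well, and (9) and (14) are linear in the remaining variables.

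The fully robust benchmark of [1] uses the radius $r$. To certify joint risk $\epsilon$, the union bound with equal allocation reduces this radius only to $(1-2\epsilon/m)r$. Under the hypotheses of Theorem 4.1(a) at level $\epsilon/2$, the radius $(1-\epsilon)r$ suffices. The reduction due to log-concavity then persists as the number of constraints grows.

The theorems do not certify a particular operating level such as $\epsilon=5\%$. The value $\epsilon_0(\kappa)$ comes from a compactness argument, and our constant $C$ is very large. A weaker explicit bound follows from (10) with $k=1$ and $\lambda=1/200$:

$$J(\epsilon,9/2)\le416\,\epsilon\qquad(\epsilon\le1/200).$$

### B. Role of the Assumptions

*1) Separation:* Let $0<\kappa\le2$ and $\epsilon<1/2$, and take a maximal set of normals separated by $\alpha=\kappa\sqrt\epsilon$. Every direction is within $\alpha$ of some normal. Hence every point of norm above $(1-2\epsilon)/\cos\alpha<1$ violates a constraint. Uniform distributions on balls of growing dimension give $J(\epsilon,\kappa)=1$.

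*2) Ellipsoidal Support:* Replace the ball by the cube $[-1,1]^n$, and let $\epsilon\le1/40$. By Lemma 3.3, each of the orthogonal constraints $X_i\le1-2\epsilon$ still has risk $\epsilon$. The uniform distribution on the cube violates at least one of them with probability $1-(1-\epsilon)^n$.

*3) Moment Information Alone:* Consider instead all distributions with mean zero and identity covariance. By Chebyshev's inequality, each constraint $X_i\le R/2$ has risk at most $4/R^2$. For $R^2\ge n$, put mass $1/(2R^2)$ at each point $\pm Re_i$ and the rest at the origin. The joint violation probability is $n/(2R^2)$, so the risks of orthogonal constraints accumulate.

## VI. Conclusions and Future Work

For log-concave uncertainty on an ellipsoid centered at the mean, and for small $\epsilon$, individual risks $\epsilon$ give joint risk at most $2\epsilon$ once the normals are separated by $\kappa\sqrt\epsilon$ with $\kappa>16/3$. The threshold is sharp, and it is uniform in the dimension and the number of constraints. Under the separation and small-risk conditions of Section IV-B, the joint chance constraint has an exact SOC description.

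The main open practical question is the largest valid $\epsilon_0(\kappa)$. It would also be useful to find the best constant in Theorem 4.2 and to determine $J$ for $2<\kappa<9/2$.
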